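# Contamination Can Slow the Robust Empirical Likelihood Estimator to the Rate $n^{-1/(\ell-1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust empirical likelihood estimator of Keziou and Toma truncates $\ell$ orthogonality functions at a level $c>\sqrt\ell$ and has a bounded influence function at its reference model. We study how far from that model it keeps the root-$n$ rate. We consider orthogonality functions $x-m(\theta)$, symmetric reference laws, data with a smooth, positive, rapidly decreasing density, and a population criterion with a unique, nondegenerate interior minimizer. The estimator is root-$n$ consistent for this minimizer if $\ell\in\{2,3\}$, or if the contamination fraction is at most $1/(2c^2)$, or if the fraction is at most $2/(3c^2)$ and causes no asymptotic bias. For $\ell\ge4$, the last constant is sharp up to the factor $\ell/(\ell-1)$. We construct Gaussian mixtures, with contamination arbitrarily close to $2\ell/(3(\ell-1)c^2)$, for which the estimator of a scalar parameter in a short interval converges at the exact rate $n^{-1/(\ell-1)}$, although the original moment conditions hold. Its limit is the minimizer of a functional of a Poisson process. Restricting the Lagrange multiplier to a ball restores the root-$n$ rate in these cases.

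**Keywords:** moment condition models; empirical likelihood; robustness; rate of convergence; Poisson process

## 1. Introduction

In a moment condition model, a parameter $\theta\in\Theta\subset\mathbb R^d$ is linked to the law $Q$ of the observations by $\ell\ge d$ equations

$$\int g(x,\theta)\,dQ(x)=0 .$$

When these equations hold, the empirical likelihood (EL) estimator is root-$n$ consistent and efficient under standard conditions [1,2]. It is sensitive to outliers if $g$ is unbounded. Ronchetti and Trojani [3] and Lô and Ronchetti [4] obtained robust procedures by standardizing $g$, truncating it with Huber's function and recentering it under a reference model. Keziou and Toma [5] applied this construction to EL. They proved consistency and boundedness of the influence function at the reference model.

Away from the model, EL has a further weakness. Imbens, Spady and Johnson [6] observed that a denominator in its influence function can approach zero. Schennach [7] showed that EL can lose root-$n$ consistency under misspecification when $g$ is unbounded. She remarked that the bounded functions of robust statistics make the root-$n$ rate possible again, and root-$n$ theories for bounded $g$ are developed, under regularity conditions, in [8,9]. One may therefore hope to extend the results of [5] to root-$n$ convergence under contamination. The following model shows where this extension stops.

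**Example 1.** *Let $X\in\mathbb R^\ell$. The mean $\theta$ of the first coordinate is unknown, and the other coordinates are known to have mean zero. Thus $g(x,\theta)=x-\theta e_1$. The reference model is $P_\theta=N(\theta e_1,I)$, and the true value is $\theta_0=0$.*

For $\ell=11$ and truncation level $c=5$, three percent of Gaussian contamination in this model can make the error of the robust EL estimator of order at least $n^{-1/10}$. The contamination can be chosen with mean zero, so that ordinary EL is root-$n$ consistent on the same data.

The cause is a population Lagrange multiplier on the boundary of its domain, a case excluded by Assumption 2(a) of [5]. Such boundary solutions are known for Burg's entropy, where their occurrence also depends on the dimension [10], and for the constrained multinomial likelihood [11]. Ghosh and Chaudhuri [12] describe degenerate EL weights for one unbounded constraint at a fixed parameter value. Poisson limits for extremum estimators occur in nonregular parametric models [13]. These works do not give the rate of an EL estimator with a boundary multiplier, or the amount of contamination that produces one.

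In the present paper, we obtain the exact rate and the limit law (Proposition 2) and give a modification with the root-$n$ rate (Proposition 3). We also bound the critical contamination from both sides (Propositions 4 and 5). The general results concern $g(x,\theta)=x-m(\theta)$, under the symmetry, smoothness and nondegeneracy conditions of Assumptions 1 and 2. They apply to the estimator as defined in [5], including its estimated standardizing matrix.

## 2. The Rate of Convergence of the Robust Empirical Likelihood Estimator

### 2.1. Definition of the Estimator

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $P_n$. We write $QF=\int F\,dQ$, and $|\cdot|$ for the Euclidean norm. The constant $C$ may change from line to line. Probabilities are outer probabilities where necessary.

**Assumption 1.**

(a) *$g(x,\theta)=x-m(\theta)$, where $x\in\mathbb R^\ell$, $\ell\ge2$, $m$ is $C^\infty$ and $\Theta$ is compact. The truncation level satisfies $c>\sqrt\ell$.*

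(b) *Each reference law $P_\theta$ has a positive density, symmetric about $m(\theta)$.*

(c) *$P$ has a positive density $f$ in the Schwartz class, for example a finite Gaussian mixture.*

Let $H_c(z)=z\min(1,c/|z|)$. In [5], the pair $(\widehat A_\theta,\widehat\tau_\theta)$ solves

$$P_\theta H_c(A[g-\tau])=0,\qquad P_n\big[(H_cH_c^\top)(A[g-\tau])\big]=I .$$

The second equation forces $A$ to be invertible. The left side of the first is minus the gradient of a strictly convex function of $A\tau$, and it vanishes at $\tau=0$ by symmetry. Hence $\widehat\tau_\theta=0$.

Put $U(z)=H_c(z)/c=z/\max(c,|z|)$. Then $\widehat A_\theta$ and its population version $A_\theta$ solve

$$Q\big[(UU^\top)(A(x-m(\theta)))\big]=c^{-2}I \tag{1}$$

for $Q=P_n$ and $Q=P$, respectively. Left multiplication of $A$ by an orthogonal matrix changes neither (1) nor the estimator, so we take both matrices symmetric positive definite. With $\log y=-\infty$ for $y\le0$, define

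$$\phi_{n,\theta}(t)=P_n\log\big(1-t^\top U(\widehat A_\theta(x-m(\theta)))\big),\qquad L_n(\theta)=\sup_{t\in\mathbb R^\ell}\phi_{n,\theta}(t).$$

Define $\phi_\theta$ and $L$ in the same way from $P$ and $U_\theta=U(A_\theta(x-m(\theta)))$.

The robust EL estimator $\widehat\theta^c$ minimizes $L_n$ over $\Theta$. This is Equation (26) of [5], with the multiplier rescaled by $c$. We also consider the minimizer $\widetilde\theta^c$ of

$$\widetilde L_n(\theta)=\sup\{\phi_{n,\theta}(t):|t|\le(1+n^{-1/2})^{-1}\}.$$

In both cases, any point whose criterion is within $1/n$ of the infimum is allowed.

### 2.2. Auxiliary Results

Put $k=\ell-1$, write $z=(z',z_\ell)\in\mathbb R^k\times\mathbb R$, and let $e$ be the last basis vector. The function $D(z)=1-U_\ell(z)$ vanishes exactly on the ray $\{Re:R\ge c\}$. Since $D\ge(1-U_\ell^2)/2$ and $|U|\le1$,

$$\frac{|z'|^2}{2|z|^2}\le D(z)\le2,\qquad |U(z)-e|^2\le2D(z). \tag{2}$$

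For $\eta=(B,\mu)$ with $B$ invertible, let $z_\eta=B(x-\mu)$. Let $\|F\|_*=\int|F(z)|(1+|z|)^{-\ell-1}dz$.

**Lemma 1.** *Under Assumption 1, the following hold locally uniformly in $\eta$.*

(a) *$U(z_\eta)$ is Lipschitz in $\eta$, uniformly in $x$.*

(b) *If $\|F\|_*<\infty$, then $PF(z_\eta)$ is $C^\infty$ in $\eta$. It and each of its derivatives are bounded by $\|F\|_*$ times a Schwartz seminorm of $f$.*

(c) *$\|\log D\|_*<\infty$. If $\ell\ge4$, then $\|D^{-5/4}\|_*<\infty$ and, uniformly in $\sigma>0$,*

$$\|\log(D(z_\eta)+\sigma)-\log(D(z_{\tilde\eta})+\sigma)\|_{L^2(P)}\le C|\eta-\tilde\eta|.$$

**Proof.** Part (a) follows from $|\nabla U(z)|\le C/(1+|z|)$ and $|\partial_\eta z_\eta|\le C(1+|z_\eta|)$. For (b), differentiate

$$PF(z_\eta)=|\det B|^{-1}\int F(z)f(\mu+B^{-1}z)\,dz .$$

The first two claims of (c) follow from (2), because $|z'|^{-p}$ is integrable on the unit sphere for $p<k$.

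For the last claim, put $F=(1+|z|)|\nabla D|/D$. On $\{|z|>c\}$ we have $|\nabla D|=|z'|/|z|^2$, so $F\le C|z|/|z'|$. On $\{|z|<c\}$, the integral of $F^2$ is at most $C\int_{-1}^1(1-y^2)^{k/2}(1-y)^{-2}dy$. Thus $\|F^2\|_*<\infty$ for $k\ge3$. Integrate the derivative along the segment from $\eta$ to $\tilde\eta$, and apply Minkowski's inequality and (b). $\square$

We use the following form of Bernstein's inequality ([14], Lemma 19.33). For a class of $N$ bounded functions $\xi$,

$$\mathbb E\max_\xi|(P_n-P)\xi|\le C\Big\{\max_\xi\|\xi\|_{L^2(P)}\sqrt{\tfrac{\log(1+N)}n}+\max_\xi\|\xi\|_\infty\tfrac{\log(1+N)}n\Big\}. \tag{3}$$

Remainders will be expressed through

$$\omega(b,h)=b^2+b^{1/2}h^{3/2}.$$

For every $\gamma>0$ we have $bh\le\omega(b,h)\le\gamma h^2+C_\gamma b^2$. The next lemma is a standard chaining and peeling argument, as in [15].

**Lemma 2.** *Let $\eta$ range over a fixed Euclidean ball centered at $\eta^*$. Suppose that the functions $\xi_\eta$, which may depend on $n$, satisfy*

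$$\|\xi_\eta-\xi_{\tilde\eta}\|_{L^2(P)}\le C|\eta-\tilde\eta|,\qquad \|\xi_\eta-\xi_{\tilde\eta}\|_\infty\le C(|\eta-\tilde\eta|/\sigma_n)^{1/2}.$$

*Let $b\ge\max(n^{-1/2},n^{-2/3}\sigma_n^{-1/3})$. Then, for $h\ge b$,*

$$\mathbb E\sup_{|\eta-\eta^*|\le h}|(P_n-P)(\xi_\eta-\xi_{\eta^*})|\le Cbh. \tag{4}$$

*Moreover, $(P_n-P)(\xi_\eta-\xi_{\eta^*})=O_P(\omega(b,|\eta-\eta^*|))$, uniformly in $\eta$.*

**Proof.** Take $2^{-j}h$-nets of the ball of radius $h$, with log-cardinalities $O(j+1)$. Apply (3) to the links between successive nets and sum over $j$. The result is at most $C\{hn^{-1/2}+n^{-1}(h/\sigma_n)^{1/2}\}\le Cbh$.

Now apply (4) with $h=2^jb$. The expected supremum of the ratio of the increment to $\omega(b,|\eta-\eta^*|)$ is at most $C\sum_{j\ge0}2^{-j/2}$. $\square$

For classes that are Lipschitz in $\eta$ uniformly in $x$, we may take $\sigma_n=1$ and $b=n^{-1/2}$.

Equation (1) defines an M-estimator of scatter with a given center [16]. The convexity argument below is the usual one for such estimators; see [17].

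**Lemma 3.** *Let Assumption 1 hold.*

(a) *$A_\theta$ exists, is unique and is $C^\infty$ in $\theta$. With probability tending to one, $\widehat A_\theta$ exists for all $\theta\in\Theta$, and any choice satisfies $\sup_\theta|\widehat A_\theta-A_\theta|=o_P(1)$. The solutions of (1) also converge to $A_\theta$ when $Q\to P$ in total variation.*

(b) *Fix $\theta^*$ and a smooth real function $\Xi(A,\theta,v)$. Put $h=|\theta-\theta^*|+|v|$. Uniformly near $(\theta^*,0)$,*

$$\Xi(\widehat A_\theta,\theta,v)=\Xi(A_\theta,\theta,v)+\varepsilon_n+O_P(\omega(n^{-1/2},h)),$$

*where $\varepsilon_n=O_P(n^{-1/2})$ does not depend on $(\theta,v)$.*

**Proof.** (a) Let $\rho(s)=\int_0^s\min(1,c^2/y)\,dy$. For $\Omega$ positive definite, put

$$J_Q(\Omega)=Q[\rho(g^\top\Omega g)-\rho(|g|^2)]-\log\det\Omega .$$

Any two positive definite matrices are joined by a curve $s\mapsto A\exp(s\Delta)A$ with $\Delta$ symmetric. Along it $J_Q$ is convex, because $\log(z^\top\exp(s\Delta)z)$ is convex in $s$ and $\rho\circ\exp$ is convex and increasing. With $z=Ag$, the slope at $s=0$ is $\operatorname{tr}\{\Delta(c^2Q[UU^\top(z)]-I)\}$. Thus $A$ solves (1) exactly when $A^2$ minimizes $J_Q$.

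For $Q=P$ and $\Delta\neq0$, the slope tends, as $s\to\infty$, to

$$c^2\max(\lambda_{\max}(\Delta),0)-\operatorname{tr}\Delta>0 .$$

By monotonicity and compactness, all slopes with $|\Delta|=1$ are positive beyond a common value of $s$. Hence a minimizer exists. By Fatou's lemma, the second derivative at $s=0$ is at least $P[1_{\{|z|<c\}}|\Delta z|^2]>0$. The minimizer is therefore unique and nondegenerate.

Put $\Psi(A,\theta)=P[UU^\top(Ag)]-c^{-2}I$. Since $\nabla J_P(A^2)=c^2A^{-1}\Psi A^{-1}$, the derivative $\partial_A\Psi$ is invertible at $A_\theta$. The implicit function theorem gives smoothness.

On compact sets of $(\Omega,\theta)$, the integrand of $J_Q$ is bounded and Lipschitz, uniformly in $x$. So $J_Q\to J_P$ uniformly on such sets, both for $Q=P_n$ and under convergence in total variation. Convexity along the curves issuing from $A_\theta^2$ gives the remaining claims.

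(b) Put $\zeta_n(\theta)=\Psi(\widehat A_\theta,\theta)$. This equals $-(P_n-P)[UU^\top(z_\eta)]$ at $\eta=(\widehat A_\theta,m(\theta))$, so it is uniformly $O_P(n^{-1/2})$ by (3) and (4). By the implicit function theorem, $\widehat A_\theta=\mathcal A(\theta,\zeta_n(\theta))$ for a smooth map with $\mathcal A(\theta,0)=A_\theta$. In particular,

$$\widehat A_\theta-A_\theta=O_P(n^{-1/2})\quad\text{uniformly near }\theta^*. \tag{5}$$

Lemma 2 now gives $\zeta_n(\theta)-\zeta_n(\theta^*)=O_P(\omega(n^{-1/2},h))$. Finally, $\Xi(\mathcal A(\theta,\zeta),\theta,v)-\Xi(A_\theta,\theta,v)$ is a fixed linear form in $\zeta$ plus $O(|\zeta|^2+|\zeta|h)$. $\square$

### 2.3. Regular and Singular Points

The support of $U_\theta$ is the closed unit ball, so $\phi_\theta=-\infty$ outside that ball. On the ball, $\phi_\theta$ is finite, upper semicontinuous and strictly concave. Let $t_\theta$ be its maximizer. By (1),

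$$\nabla^2\phi_\theta(t)\preceq-I/(4c^2)\quad\text{for }|t|<1. \tag{6}$$

We call $\theta$ *regular* if $|t_\theta|<1$. We call it *singular* if $|t_\theta|=1$ and

$$q_\theta:=1-P\frac1{1-t_\theta^\top U_\theta}>0 .$$

At a singular point, the population EL weights $1/(1-t_\theta^\top U_\theta)$ leave the mass $q_\theta$ unassigned. We do not study the borderline case $|t_\theta|=1$, $q_\theta=0$.

**Lemma 4.** *Let Assumption 1 hold.*

(a) *If $|t_\theta|=1$, then $q_\theta\ge0$ and $\ell\ge4$.*

(b) *If $\ell\ge4$, $|u|=1$ and $-P[U_\theta/(1-u^\top U_\theta)]=qu$ with $q\ge0$, then $t_\theta=u$ and $q_\theta=q$.*

(c) *Near a singular point $\theta^*$, all points are singular, and $t_\theta$ and $L(\theta)$ are smooth. The Hessian $-M$ at $t_{\theta^*}$ of the restriction of $\phi_{\theta^*}$ to the unit sphere satisfies $M\succeq(q_{\theta^*}+1/(4c^2))I$.*

**Proof.** (a) Put $y=t_\theta^\top U_\theta$. The function $\lambda\mapsto\phi_\theta(\lambda t_\theta)$ increases on $[0,1]$, so $P[y/(1-\lambda y)]\le0$ for $\lambda<1$. Monotone convergence gives $-q_\theta=P[y/(1-y)]\le0$. Near the point $2ce$ we have $D(z)\le C|z'|^2$. After a rotation, finiteness of $q_\theta$ therefore requires $k\ge3$.

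(b) For $0\le\lambda\le1$ and $|y|\le1$ we have $1-\lambda y\ge(1-y)/2$. By Lemma 1, the functions $1/(1-t^\top U_\theta)$, $|t|\le1$, are thus bounded in $L^{5/4}(P)$. Hence $\phi_\theta$ is $C^1$ on the closed ball, with gradient $-P[U_\theta/(1-t^\top U_\theta)]$. The claim follows from concavity.

(c) At $t^*=t_{\theta^*}$ the gradient is $q_{\theta^*}t^*$. For $|u|=1$ we have $t^{*\top}(u-t^*)=-|u-t^*|^2/2$. So (6) yields

$$\phi_{\theta^*}(u)\le\phi_{\theta^*}(t^*)-\tfrac12\big(q_{\theta^*}+\tfrac1{4c^2}\big)|u-t^*|^2 .$$

If the rotation $O$ sends $u$ to $e$, then $1-u^\top U(z)=D(Oz)$. By Lemma 1(b), $\phi_\theta(u)$ is smooth in $\theta$ and in $u$ on the sphere. The bound on $M$ follows. The implicit function theorem gives a smooth critical point on the sphere. Its radial derivative stays positive by continuity, so (b) identifies it with $t_\theta$. $\square$

**Assumption 2.** *$L$ has a unique minimizer $\theta^*$ on $\Theta$. It is an interior point, and $L(\theta)-L(\theta^*)\ge\kappa|\theta-\theta^*|^2$ near $\theta^*$ for some $\kappa>0$.*

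**Lemma 5.** *Let Assumptions 1 and 2 hold, and let $\mathcal L_n$ be $L_n$ or $\widetilde L_n$. Suppose that $n^{-1/2}\le b\to0$, that $C_n\to L(\theta^*)$ in probability, and that, uniformly near $\theta^*$,*

$$\mathcal L_n(\theta^*)\le C_n+O_P(b^2),\qquad \mathcal L_n(\theta)\ge C_n+L(\theta)-L(\theta^*)-O_P(\omega(b,|\theta-\theta^*|)).$$

*Then the corresponding estimator is $\theta^*+O_P(b)$.*

**Proof.** By concavity, $\max_{|t|\le1-\gamma}\phi_\theta(t)$ lies between $(1-\gamma)L(\theta)$ and $L(\theta)\le\log2$. Hence $L$ is continuous, as a uniform limit of continuous functions. On $|t|\le1-\gamma$, the functions $\phi_{n,\theta}(t)$ converge uniformly in $(\theta,t)$, by Lemmas 1–3. Thus $\mathcal L_n\ge L-o_P(1)$ uniformly on $\Theta$. The first hypothesis now gives consistency. The error $h$ then satisfies $\kappa h^2\le O_P(b^2+b^{1/2}h^{3/2})$, so $h=O_P(b)$. $\square$

### 2.4. The Regular Case

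**Proposition 1.** *Under Assumptions 1 and 2, if $\theta^*$ is regular, then $\widehat\theta^c$ and $\widetilde\theta^c$ are both $\theta^*+O_P(n^{-1/2})$. With probability tending to one, $L_n=\widetilde L_n$ on a fixed neighborhood of $\theta^*$.*

**Proof.** The formula in the proof of Lemma 1(b) shows that $P\log(1-t^\top U(z_\eta))$ is jointly smooth for $|t|<1$. By (6), $t_\theta$ is smooth near $\theta^*$. Lemmas 2 and 3(b) give, with $h=|\theta-\theta^*|+|v|$,

$$\phi_{n,\theta}(t_\theta+v)=C_n+\phi_\theta(t_\theta+v)-L(\theta^*)+O_P(\omega(n^{-1/2},h)),$$

where $C_n\to L(\theta^*)$ in probability. Also $\phi_\theta(t_\theta+v)\le L(\theta)-|v|^2/(8c^2)$.

For small fixed $\gamma$, with probability tending to one, the empirical values on $|v|=\gamma$ are below the value at $v=0$. By concavity, the supremum is attained in $|v|<\gamma$. So the two criteria agree near $\theta^*$, and $L_n(\theta^*)\le C_n+O_P(1/n)$. Taking $v=0$ gives the lower bound required by Lemma 5. $\square$

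### 2.5. The Singular Case

In this subsection Assumptions 1 and 2 hold and $\theta^*$ is singular, so $k\ge3$. Put

$$r=n^{-1/k},\qquad q=q_{\theta^*},\qquad\Gamma=\nabla^2L(\theta^*)\succ0 .$$

Choose smooth rotations $O_\theta$ with $O_\theta t_\theta=e$, and put $B_\theta=O_\theta A_\theta$. For $v\in\mathbb R^k$, let $u(v)=(v,1)/\sqrt{1+|v|^2}$ and $\Lambda(\theta,v)=\phi_\theta(O_\theta^\top u(v))$. Then $\Lambda(\theta,0)=L(\theta)$ and $\partial_v\Lambda(\theta,0)=0$. With $h=|\theta-\theta^*|+|v|$,

$$\Lambda(\theta,v)-L(\theta^*)=\tfrac12(\theta-\theta^*)^\top\Gamma(\theta-\theta^*)-\tfrac12v^\top Mv+O(h^3), \tag{7}$$

where $M\succ qI$ by Lemma 4.

#### 2.5.1. The Limit Problem

The observations that determine the limit lie near the ray $x_R=m(\theta^*)+RB_{\theta^*}^{-1}e$, $R>c$. As $\theta$ varies, their directions move with velocity

$$V(R)=\frac1R\,\partial_\theta\big[B_\theta(x_R-m(\theta))\big]'\Big|_{\theta=\theta^*}=V_0-\frac{V_1}R .$$

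Here the prime selects the first $k$ rows, $V_0$ is a constant matrix, and $V_1=[B_{\theta^*}\partial_\theta m(\theta^*)]'$. Thus $V_1\ne0$ exactly when

$$\text{some column of }A_{\theta^*}\partial_\theta m(\theta^*)\text{ is not a multiple of }t_{\theta^*}. \tag{8}$$

Let $\Pi$ be a Poisson process on $\mathbb R^k\times(c,\infty)$ with intensity $R^kf(x_R)\,dW\,dR/\det A_{\theta^*}$. Define

$$\mathcal D(s,w;\Pi)=\tfrac12\min_{(W,R)\in\Pi}|W+V(R)s-w|^2,$$

$$\Phi(s;\Pi)=\tfrac12s^\top\Gamma s+\max_{w\in\mathbb R^k}\big\{q\,\mathcal D(s,w;\Pi)-\tfrac12w^\top Mw\big\}. \tag{9}$$

The maximum selects a large ball containing none of the displaced points, with a penalty on the position of its center.

Suppose that $|s|\le K$ and that $\Pi$ has a point with $|W|\le K$. Since $M\succ qI$ and $V$ is bounded, the maximizing $w$ is bounded in terms of $K$. Hence $\Phi(s;\Pi)$ depends only on the finitely many points with $|W|\le K_1$, where $K_1$ depends only on $K$. We call this property *localization*. In particular $\Phi$ is continuous. Also $\Phi(s;\Pi)\ge s^\top\Gamma s/2$.

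**Lemma 6.** *Almost surely, $\Phi(\cdot;\Pi)$ has a unique minimizer $S$. Under (8), the law of $S$ has no atoms.*

**Proof.** By localization and the quadratic lower bound, restricting $\Pi$ to $|W|\le K$ does not change the minimizers once the integer $K$ is large. Given the number of these points and their marks $R_i$, the $W_i$ are independent and uniform. It suffices to prove the claims for finitely many points with fixed marks, for Lebesgue almost every $\mathbf W=(W_i)$.

For a probability vector $\pi$, put

$$T(s,\pi;\mathbf W)=\max_w\Big\{\tfrac12s^\top\Gamma s-\tfrac12w^\top Mw+\tfrac q2\sum_i\pi_i|W_i+V(R_i)s-w|^2\Big\}.$$

The expression in braces is linear in $\pi$ and is a strictly concave quadratic in $w$. So $T$ is smooth, and the minimax theorem gives $\Phi=\min_\pi T$. The function $T_0(\mathbf W)=\min_{s,\pi}T$ is locally Lipschitz, hence differentiable almost everywhere.

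At a point of differentiability, let $(s,\pi)$ be any minimizer, with associated $w$. Since $T(s,\pi;\cdot)-T_0$ is nonnegative and vanishes at $\mathbf W$,

$$p_i:=\nabla_{W_i}T_0=q\pi_i(W_i+V(R_i)s-w).$$

Stationarity in $w$ and $s$ gives

$$Mw=-\sum_ip_i,\qquad\Gamma s=-\sum_iV(R_i)^\top p_i. \tag{10}$$

The second equation determines $s$, which proves uniqueness.

Assume (8). Then $V(R)=0$ for at most one $R$, so we may suppose that all $V(R_i)\ne0$. If all $p_i$ vanish, then $s=0$, $w=0$ and some $W_i=0$, which is a null event. Otherwise let $\mathcal I=\{i:p_i\ne0\}$. Optimality of $\pi$ implies that the distances $|W_i+V(R_i)s-w|$ with $\pi_i>0$ are equal. Their common value is $q^{-1}\sum_j|p_j|$. If $s$ equals a prescribed $s_0$, then

$$W_i=-M^{-1}\sum_{j\in\mathcal I}p_j-V(R_i)s_0+\frac{\sum_{j\in\mathcal I}|p_j|}{q}\,\frac{p_i}{|p_i|},\qquad i\in\mathcal I .$$

This expresses $(W_i)_{i\in\mathcal I}$ as a smooth function of $(p_i)_{i\in\mathcal I}$, between spaces of equal dimension. By (10), $(p_i)_{i\in\mathcal I}$ lies in a fixed proper affine subspace. Its image is a null set. Taking the union over $\mathcal I$ proves the claim. $\square$

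#### 2.5.2. Expansion of the Criterion

Put $\widehat D_{\theta,v}(x)=1-u(v)^\top U(O_\theta\widehat A_\theta(x-m(\theta)))$. If $O_\theta t=u(v)/(1-\delta)$ with $\delta<1$, then $\phi_{n,\theta}(t)$ equals

$$\Lambda_n(\theta,v,\delta):=P_n\log(\widehat D_{\theta,v}-\delta)-\log(1-\delta).$$

This is finite exactly when $\delta<\min_i\widehat D_{\theta,v}(X_i)$. The empirical multiplier can therefore leave the unit ball, by an amount set by the gaps between the observed directions.

**Lemma 7.** *Let $n^{-2/3}\le\sigma\to0$ and $b=\max(n^{-1/2},n^{-2/3}\sigma^{-1/3},\sigma)$. There are $C_n\to L(\theta^*)$ in probability such that, uniformly near $(\theta^*,0)$,*

$$\Lambda_n(\theta,v,-\sigma)=C_n+\Lambda(\theta,v)-L(\theta^*)+O_P(\omega(b,h)), \tag{11}$$

$$P_n(\widehat D_{\theta,v}+\sigma)^{-1}=1-q+O(h)+o_P(1). \tag{12}$$

**Proof.** Choose smooth rotations $\mathcal R_v$ with $\mathcal R_vu(v)=e$ and $\mathcal R_0=I$. Then $\widehat D_{\theta,v}=D(z_{\widehat\eta})$ for $\widehat\eta=(\mathcal R_vO_\theta\widehat A_\theta,m(\theta))$. Put $\eta^*=(B_{\theta^*},m(\theta^*))$. By (5),

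$$|\widehat\eta-\eta^*|\le Ch+O_P(n^{-1/2}). \tag{13}$$

With $\xi_\eta=\log(D(z_\eta)+\sigma)$, write

$$P_n\xi_\eta=(P_n-P)\xi_\eta+P\log(1+\sigma/D(z_\eta))+P\log D(z_\eta).$$

Lemma 2 applies to the first term, by Lemma 1(a,c) and the inequality $\log(1+y)\le\sqrt y$. Its value at $\eta^*$ is $o_P(1)$ by (3). By Lemma 1(b), the second term and its Lipschitz constant are $O(\sigma)$. Lemma 3(b) applies to the third term. Evaluating at $\widehat\eta$ gives (11).

The functions $(D(z_\eta)+\sigma)^{-1}$ are bounded by $1/\sigma$. Their second moments are at most $C/\sigma$ and their Lipschitz constants are at most $C/\sigma^2$. Apply (3) on a net of mesh $\sigma^3$. Since $\log n/(n\sigma)\to0$, the empirical and population means differ by $o_P(1)$ uniformly. Finally, $\|(D+\sigma)^{-1}-D^{-1}\|_*\to0$, and $P[1/D(z_\eta)]$ is smooth with value $1-q$ at $\eta^*$. This gives (12). $\square$

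#### 2.5.3. The Limit Law

**Proposition 2.** *Under Assumptions 1 and 2, if $\theta^*$ is singular, then*

$$n^{1/(\ell-1)}(\widehat\theta^c-\theta^*)\ \xrightarrow{\ d\ }\ S=\arg\min_s\Phi(s;\Pi).$$

*If (8) also holds, then $S$ has no atoms, and no deterministic sequence $\theta_n$ satisfies $\widehat\theta^c-\theta_n=o_P(n^{-1/(\ell-1)})$.*

**Proof.** Use Lemma 7 with $\sigma=r^2$. Then $b\le\max(n^{-4/9},r^2)=o(r)$. Write

$$\theta=\theta^*+rs,\qquad O_\theta t=(rw,1+r^2a),\qquad Y_n(s,w,a)=r^{-2}\{\phi_{n,\theta}(t)-C_n\}-q .$$

The function $Y_n$ is concave in $(w,a)$. Until Step 3, all estimates are uniform on compact sets of $(s,w,a)$. On these sets $v=rw+O(r^3)$ and $\delta=r^2(a+|w|^2/2)+O(r^4)$.

*Step 1: the smooth part.* Put $\beta_i=(\delta+r^2)/(\widehat D_{\theta,v}(X_i)+r^2)$. Then

$$\Lambda_n(\theta,v,\delta)-\Lambda_n(\theta,v,-r^2)=\frac1n\sum_i\log(1-\beta_i)+\delta+r^2+O(r^4).$$

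Using $\log(1-\beta_i)\le-\beta_i$ together with (7), (11) and (12), we get

$$Y_n\le Y+o_P(1),\qquad Y(s,w,a):=\tfrac12s^\top\Gamma s-\tfrac12w^\top Mw+q\big(a+\tfrac12|w|^2\big). \tag{14}$$

Fix $\gamma>0$ and suppose that $\min_i\widehat D_{\theta,v}(X_i)-\delta\ge\gamma r^2$. Then $1-\beta_i$ is bounded away from zero, so $|\log(1-\beta_i)+\beta_i|\le C\beta_i^2$. Moreover,

$$\frac1n\sum_i\beta_i^2\le Cr^2P_n\big[(\widehat D_{\theta,v}+r^2)^{-1}-(\widehat D_{\theta,v}+2r^2)^{-1}\big]=o_P(r^2),$$

by (12) with $\sigma=r^2$ and $\sigma=2r^2$. On this set, therefore, $Y_n=Y+o_P(1)$.

*Step 2: the nearest observations.* Put $Z_i=B_{\theta^*}(X_i-m(\theta^*))$, with density $f_Z$. Let $\Pi_n$ consist of the points

$$(W_i,R_i)=\big(Z_i'/(rZ_{i\ell}),\,Z_{i\ell}\big)\quad\text{with }Z_{i\ell}>c.$$

As $nr^k=1$, its intensity is $R^kf_Z(rRW,R)$. On $\{|W|\le K\}$ this converges in $L^1$ to the intensity of $\Pi$. The number of points there is binomial, and given this number they are i.i.d. Hence the restriction of $\Pi_n$ converges to that of $\Pi$ in total variation.

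For each $K$, the set $\{z:|U(z)-e|\le Kr,\ z_\ell\le c+\sqrt r\}$ has volume $O(r^{k+1/2})$. With probability tending to one it contains no $Z_i$.

Consider a point of $\Pi_n$ with $|W_i|\le K$ and $R_i>c+\sqrt r$, and put $z=O_\theta\widehat A_\theta(X_i-m(\theta))$. By (5) and $n^{-1/2}=o(r)$,

$$z'/R_i=r(W_i+V(R_i)s)+o_P(r),\qquad z_\ell/R_i=1+O_P(r).$$

With probability tending to one, $|z|>c$ and $U(z)=u(z'/z_\ell)$. Therefore

$$\widehat D_{\theta,v}(X_i)=\tfrac12|u(z'/z_\ell)-u(v)|^2=\tfrac{r^2}2|W_i+V(R_i)s-w|^2+o_P(r^2).$$

Conversely, suppose that $\widehat D_{\theta,v}(X_i)\le Kr^2$. By (2), (13) and Lemma 1(a), $|U(Z_i)-e|\le K_1r$ for a constant $K_1$, with probability tending to one. So $X_i$ gives a point of the kind just considered, with $2K_1$ in place of $K$. Since $\min_i|W_i|=O_P(1)$, we conclude that

$$r^{-2}\min_i\widehat D_{\theta,v}(X_i)=\mathcal D(s,w;\Pi_n)+o_P(1). \tag{15}$$

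*Step 3: maximization over the multiplier.* Let $s$ range over a fixed ball. Work on the event that $\Pi_n$ has a point with $|W|\le K$, whose limiting probability tends to one as $K\to\infty$. On this event, $\mathcal D(s,w;\Pi_n)-|w|^2/2\le C(1+|w|)$.

Because $M\succ qI$, the function $Y$ tends to $-\infty$ as $|(w,a)|\to\infty$ within $\{a\le C(1+|w|)+1\}$. Take a large fixed sphere in $(w,a)$. By (14) and (15), with probability tending to one, $Y_n$ is either $-\infty$ or at most $Y(s,0,-1)-1$ at each of its points. Step 1 gives $Y_n(s,0,-1)=Y(s,0,-1)+o_P(1)$. By concavity, the supremum of $Y_n$ is attained inside the sphere.

There, finiteness of $Y_n$ implies $a+|w|^2/2\le\mathcal D(s,w;\Pi_n)+o_P(1)$. So (14) bounds the supremum by $\Phi(s;\Pi_n)+o_P(1)$. For the reverse inequality, take the maximizing $w$ in (9) and $a=\mathcal D(s,w;\Pi_n)-|w|^2/2-2\gamma$. Apply Step 1 and let $\gamma\to0$. Thus, uniformly for bounded $s$,

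$$r^{-2}\{L_n(\theta^*+rs)-C_n\}-q=\Phi(s;\Pi_n)+o_P(1). \tag{16}$$

*Step 4: minimization.* By localization and Step 2, the process (16) converges in law to $\Phi(\cdot;\Pi)$ in the uniform norm on each compact set. Also $L_n(\theta^*)=C_n+O_P(r^2)$ and $L_n(\theta)\ge\Lambda_n(\theta,0,-r^2)$. Lemma 5, with $r$ in place of $b$, gives $\widehat\theta^c-\theta^*=O_P(r)$.

Under this mode of convergence, tight approximate minimizers converge in law to the minimizer of the limit, provided the limit is continuous and its minimizer is unique ([14], Corollary 5.58). Lemma 6 completes the proof. $\square$

The next corollary shows that one observation can move the estimator by its whole sampling error.

**Corollary 1.** *Under the conditions of Proposition 2, including (8), fix $R>c$ and replace $X_1$ by $x_R$. The resulting estimator $\widehat\theta^c_*$ satisfies $n^{1/(\ell-1)}(\widehat\theta^c-\widehat\theta^c_*)\to S$ in law. In particular, $n|\widehat\theta^c-\widehat\theta^c_*|\to\infty$ in probability.*

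**Proof.** The replacement changes $P_n\xi$ by at most $2\|\xi\|_\infty/n$, so (3) and its consequences remain valid. The preceding proof applies with $\Pi\cup\{(0,R)\}$ in place of $\Pi$. For this configuration $\mathcal D(0,w)\le|w|^2/2$. Hence $\Phi(0)=0<\Phi(s)$ for $s\ne0$, and $\widehat\theta^c_*=\theta^*+o_P(r)$. $\square$

### 2.6. Restoring the Root-$n$ Rate

The criterion $\widetilde L_n$ keeps the multiplier inside the domain of $\phi_\theta$, which is known because of the truncation. Using a known support bound in this way is familiar from the bandit literature [18].

**Proposition 3.** *Under Assumptions 1 and 2, if $\theta^*$ is regular or singular, then $\widetilde\theta^c-\theta^*=O_P(n^{-1/2})$.*

**Proof.** By Proposition 1 we may suppose that $\theta^*$ is singular. Use Lemma 7 with $\sigma=b=n^{-1/2}$. The inequality $\widetilde L_n(\theta)\ge\Lambda_n(\theta,0,-\sigma)$ gives the lower bound required by Lemma 5.

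Fix a small $\gamma$. The following statements hold with probability tending to one. By (12), $\partial_\delta\Lambda_n(\theta^*,v,-\sigma)>0$ for all $|v|\le\gamma$. By concavity, on each segment $O_{\theta^*}t=\lambda u(v)$, $0\le\lambda\le(1+\sigma)^{-1}$, the criterion is largest at the outer endpoint. By (7) and (11), the endpoint value is at most $C_n+O_P(1/n)$. For $|v|=\gamma$ it is smaller than $\Lambda_n(\theta^*,0,-\sigma)$.

A segment from $t_{\theta^*}/(1+\sigma)$ to any admissible multiplier outside this cone crosses the lateral boundary of the cone. By concavity, such a multiplier cannot be optimal. Thus $\widetilde L_n(\theta^*)\le C_n+O_P(1/n)$, and Lemma 5 applies. $\square$

## 3. Contamination Results

We now take $P=(1-\epsilon)P_{\theta_0}+\epsilon G$, with $\theta_0\in\Theta$, and ask how large $\epsilon$ must be for the singular case to occur.

**Proposition 4.** *Let Assumptions 1 and 2 hold. Then $\theta^*$ is regular, and $\widehat\theta^c-\theta^*=O_P(n^{-1/2})$, in each of the following cases:*

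(a) *$\ell\le3$;*

(b) *$\epsilon\le1/(2c^2)$;*

(c) *$\epsilon\le2/(3c^2)$ and $\theta^*=\theta_0$.*

**Proof.** Case (a) follows from Lemma 4(a). In the other cases, suppose that $|t_{\theta^*}|=1$ and put $y=t_{\theta^*}^\top U_{\theta^*}$. Then $Py^2=c^{-2}$ by (1), and $P[y/(1-y)]\le0$ by Lemma 4(a).

(b) For $-1\le y<1$,

$$\log(1-y)+\frac y{1-y}=y^2\int_0^1\frac{s\,ds}{(1-sy)^2}\ge\big(\log2-\tfrac12\big)y^2 .$$

Hence $c^2L(\theta^*)\ge\log2-\frac12$.

Now let $|u|=1$, $0\le\lambda\le1$ and $y_0=u^\top U_{\theta_0}$. Under $P_{\theta_0}$ the variable $y_0$ is symmetric, so $P_{\theta_0}[\log(1-\lambda y_0)+\lambda^2y_0^2/2]\le0$. Since $Py_0^2=c^{-2}$,

$$c^2\phi_{\theta_0}(\lambda u)\le-\tfrac{\lambda^2}2+\epsilon c^2\big\{\log(1+\lambda)+\tfrac{\lambda^2}2\big\}\le\tfrac12\log(1+\lambda)-\tfrac{\lambda^2}4 .$$

Using $\log(1+\lambda)\le\log2+(\lambda-1)/2$, we obtain

$$c^2L(\theta_0)\le\tfrac12\big(\log2-\tfrac12\big)+\tfrac1{16}<\log2-\tfrac12 .$$

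This contradicts the minimality of $\theta^*$.

(c) The function $y/(1-y)-y^2$ is at least $-3/2$. By symmetry, its mean under $P_{\theta_0}$ is $P_{\theta_0}[y^4/(1-y^2)]>0$. Hence $P[y/(1-y)]>c^{-2}-3\epsilon/2\ge0$, a contradiction.

In all three cases, Proposition 1 gives the rate. $\square$

For the converse we return to Example 1 and use the contaminations

$$G_\alpha=N(-\alpha e,I),\qquad G_{\alpha,\nu}=\frac\nu{\alpha+\nu}N(-\alpha e,I)+\frac\alpha{\alpha+\nu}N(\nu e,\nu^2I).$$

The second has mean zero, so it preserves the moment conditions at $\theta_0=0$.

**Proposition 5.** *In Example 1, let $\ell\ge4$, $c>\sqrt\ell$ and*

$$\frac{\ell}{\ell-1}\cdot\frac2{3c^2}<\epsilon<\frac1{c^2}. \tag{17}$$

*Take $\alpha$ sufficiently large, and let $G=G_\alpha$, or $G=G_{\alpha,\nu}$ with $\nu$ sufficiently large given $\alpha$.*

(a) *For every sufficiently short interval $\Theta$ centered at $0$, Assumptions 1 and 2 and condition (8) hold, and $\theta^*=0$ is singular. Hence $n^{1/(\ell-1)}\widehat\theta^c$ has a limit law without atoms.*

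(b) *For every compact $\Theta$ with $0$ in its interior,*

$$\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \Pr\big(|\widehat\theta^c|\le\gamma\,n^{-1/(\ell-1)}\big)=0 .$$

**Proof.** The law $P$ is invariant under orthogonal maps of the first $k$ coordinates. Therefore $L$ is even, $A_0=\operatorname{diag}(a_1,\dots,a_1,a_\ell)$, and $P[(U/D)(A_0x)]$ is a multiple of $e$. By Lemma 4, part (a) follows once we prove

$$q:=1-P[1/D(A_0x)]>0,\qquad L''(0)>0. \tag{18}$$

Indeed, then $t_0=e$, and (8) holds because $A_0e_1=a_1e_1$. Put $\Upsilon(\theta,v)=\phi_\theta(u(v))$. When $q>0$, Lemma 4 gives, at $(0,0)$,

$$L''(0)=\Upsilon_{\theta\theta}+\Upsilon_{v\theta}^\top M^{-1}\Upsilon_{v\theta},\qquad M=-\Upsilon_{vv}\succeq I/(4c^2). \tag{19}$$

We first take $G=G_\alpha$. Let $N$ be a standard normal vector.

*Step 1: compactness of $A_0$.* Under $P$, the variable $|X_\ell|$ is independent of $X'$ and stochastically at least $|N_\ell|$. For $z'\ne0$, $U_\ell^2$ is strictly increasing in $|z_\ell|$, while $U_1^2$ is nonincreasing. If $a_\ell>a_1$, then

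$$PU_\ell^2(A_0x)>\mathbb EU_\ell^2(a_1N)=\mathbb EU_1^2(a_1N)\ge PU_1^2(A_0x),$$

contrary to (1). So $a_\ell\le a_1$. Equation (1) also gives

$$0<c^{-2}-\epsilon\le\mathbb EU_\ell^2(A_0N)\le\min\Big\{\frac{a_\ell^2}{c^2},\ \frac{a_\ell^2}{(k-2)a_1^2}\Big\}.$$

If $a_1\to\infty$, then $P|U(A_0x)|^2\to1$, whereas it equals $\ell/c^2<1$. Thus $A_0$ stays in a compact set of positive definite matrices. It suffices to prove (18) eventually along any sequence $\alpha\to\infty$ for which $A_0\to A^\infty$.

*Step 2: passage to the limit.* Let $F$ be $UU^\top$, $\log D$ or $1/D$. Near $(B,\theta)=(A^\infty,0)$, with all derivatives,

$$\mathbb EF(B(N-\alpha e-\theta e_1))\longrightarrow F(-cBe/|Be|). \tag{20}$$

To see this, split the normal density by a smooth cutoff between $|N|=\sqrt\alpha$ and $|N|=2\sqrt\alpha$. On the inner part, $F$ is evaluated where it is smooth and homogeneous of degree zero, and its argument divided by $\alpha$ tends to $-Be$. The outer part, translated by $-\alpha e$, tends to zero in every Schwartz seminorm. It is negligible by the bound of Lemma 1(b).

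Consequently $\Psi$ converges, with all derivatives, to

$$\Psi^\infty(A,\theta)=(1-\epsilon)\mathbb E(UU^\top)(A(N-\theta e_1))+\epsilon\frac{Aee^\top A}{|Ae|^2}-c^{-2}I .$$

The middle term corresponds to $\epsilon c^2\log(e^\top\Omega e)$ in the objective of Lemma 3. This is convex along the curves used there, so $\partial_A\Psi^\infty$ is invertible at $(A^\infty,0)$. Let $A^\infty_\theta$ be the implicit solution. By implicit differentiation and (20), the second derivatives of $\Upsilon$ at $(0,0)$ converge to those of

$$\Upsilon^\infty(\theta,v)=(1-\epsilon)\mathbb E\log\big(1-u(v)^\top U(A^\infty_\theta(N-\theta e_1))\big)+\epsilon\log\Big(1+\frac{u(v)^\top A^\infty_\theta e}{|A^\infty_\theta e|}\Big).$$

*Step 3: positivity of $q$.* Let $a_1,a_\ell$ now denote the entries of $A^\infty$, and put $y=U_\ell(A^\infty N)$. By (20) and symmetry,

$$(1-\epsilon)\mathbb Ey^2=c^{-2}-\epsilon,\qquad\lim q=\frac\epsilon2-(1-\epsilon)\mathbb E\frac{y^2}{1-y^2}.$$

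Put $\beta=a_\ell^2/a_1^2\le1$ and $\psi(s)=1/\max(c^2,a_1^2s)$. With independent chi-square variables,

$$y^2=a_\ell^2\chi_1^2\,\psi(\beta\chi_1^2+\chi_k^2),\qquad \frac{y^2}{1-y^2}\le\frac{\beta\chi_1^2}{\chi_k^2}.$$

We use the identity $\mathbb E[\chi_j^2F(\chi_j^2)]=j\,\mathbb EF(\chi_{j+2}^2)$, the bound $\beta\psi(s)\le\psi(s/\beta)$ and the monotonicity of $\psi$. They give

$$\begin{aligned}\mathbb E\frac{y^4}{1-y^2}&\le\frac{3a_\ell^2}{k-2}\,\mathbb E\,\beta\psi(\beta\chi_5^2+\chi_{k-2}^2)\le\frac{3a_\ell^2}{k-2}\,\mathbb E\psi(\chi_{k+3}^2)\\&\le\frac{3a_\ell^2}{k-2}\,\mathbb E\psi(\beta\chi_3^2+\chi_k^2)=\frac3{\ell-3}\,\mathbb Ey^2 .\end{aligned}$$

Therefore

$$\lim q\ge\frac\epsilon2-\frac\ell{\ell-3}(c^{-2}-\epsilon),$$

which is positive by (17).

*Step 4: positivity of the curvature.* Let $\varphi$ be the standard normal density and $\varsigma=\sqrt{1+\theta^2}$. The even part of the density of $(N_1-\theta)/\varsigma$ is

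$$\varsigma\,\varphi(\varsigma x)\exp(-\theta^2/2)\cosh(\theta\varsigma x)=\varphi(x)+O(\theta^4),$$

in every Schwartz seminorm. Put $\bar A_\theta=A^\infty\operatorname{diag}(\varsigma^{-1},1,\dots,1)$. The diagonal entries of $UU^\top$ are even in $z_1$, and each off-diagonal entry is odd in some other coordinate. Hence $\Psi^\infty(\bar A_\theta,\theta)=O(\theta^4)$, and $A^\infty_\theta=\bar A_\theta+O(\theta^4)$.

Since $\log D$ is even in $z_1$, we get $\Upsilon^\infty(\theta,0)=\Upsilon^\infty(0,0)+O(\theta^4)$. So $\Upsilon^\infty_{\theta\theta}=0$. Also $\partial_\theta A^\infty_\theta=0$ at $0$. Differentiating first in $v_1$, and then the normal density in $\theta$, gives

$$\Upsilon^\infty_{v_1\theta}=(1-\epsilon)\,\mathbb E\frac{N_1U_1(A^\infty N)}{D(A^\infty N)}>0 .$$

By (19), $L''(0)$ has a positive limit. This proves (18) for $G_\alpha$.

*Step 5: the contamination with mean zero.* Fix such an $\alpha$ and let $\nu\to\infty$. For the three functions $F$ of Step 2, (2) shows that $\|F(\nu\,\cdot)\|_*$ is bounded. By Lemma 1(b), $\mathbb EF(\nu B(N+e-\theta e_1/\nu))$ and its derivatives are locally bounded, uniformly in $\nu$. This component has weight tending to zero. So all the integrals involved converge, with their derivatives, to those for $G_\alpha$. The matrix $A_0$ converges by Lemma 3(a). Hence (18) persists for large $\nu$, and (a) is proved.

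For (b), let $\Theta_0\subset\Theta$ be an interval as in (a). Define $\check\theta=\widehat\theta^c$ if $\widehat\theta^c\in\Theta_0$, and otherwise let $\check\theta$ be any $1/n$-minimizer of $L_n$ on $\Theta_0$. Part (a) applies to $\check\theta$. The upper limit in (b) is therefore at most $\Pr(|S|\le\gamma)$, which tends to zero with $\gamma$. $\square$

**Remark 1.** *The interval (17) is nonempty for every $\ell\ge4$. Since $c^2>\ell$, its left endpoint is below $2/(3(\ell-1))$. No truncation level $c>\sqrt\ell$ therefore guarantees the root-$n$ rate on a contamination neighborhood of that size. For $G=G_{\alpha,\nu}$, the original model is correctly specified and all moments are finite, so ordinary EL is root-$n$ consistent [1,2]. In this example the truncation itself causes the slow rate.*

## 4. Conclusions

Under Assumptions 1 and 2, the robust EL estimator has the root-$n$ rate with two or three moment conditions, and with any number of conditions when $\epsilon\le1/(2c^2)$. In Example 1 with $\ell\ge4$, among contaminations that satisfy these assumptions on some interval and cause no asymptotic bias, the level at which this rate first fails lies between $2/(3c^2)$ and $\frac{\ell}{\ell-1}\cdot2/(3c^2)$. Above the upper value, the exact rate can be $n^{-1/(\ell-1)}$. The restricted estimator $\widetilde\theta^c$ has the root-$n$ rate at both regular and singular minimizers.

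We have not determined the exact threshold between these bounds. We have also not treated the borderline case $q_{\theta^*}=0$, asymmetric reference laws, or orthogonality functions other than $x-m(\theta)$.
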